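# Viable Yields of Large Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum sustainable yield (MSY) is computed one species at a time. We ask how much of it can be guaranteed to every species at once, for all time and from a suitable initial state, when many species interact. We consider Lotka–Volterra ecosystems with Gaussian interactions and one unbounded harvesting effort per species, and we let the number of species tend to infinity. For every strength and correlation of the interactions, we prove that there is a deterministic threshold, given by a variational formula. Below it, an equilibrium provides the yields. Above it, every harvesting policy fails from every state. For species with equal parameters, centered interactions and small enough minimal biomass levels, the threshold is a positive fraction of the MSY. We find the exact asymptotics of this fraction for weak and for strong interactions. As interactions become strong, it tends to $1/\pi$ in pure predator–prey (antisymmetric) webs, and to zero for every other correlation. In the predator–prey limit, the constraints on unequal species merge into a single cap on the total catch.

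## 1 Introduction

International commitments ask fisheries managers both to reach the maximum sustainable yield (MSY) of each stock and to account for the ecosystem. These two goals can conflict (Matsuda and Abrams, 2006; Farcas and Rossberg, 2016). De Lara, Ocaña, Oliveros-Ramos and Tam (2011) therefore introduced *ecosystem viable yields* (EVY): catches that some harvesting policy guarantees forever, while keeping every biomass above a minimal level. They computed such yields under the condition that all species can grow when all sit at their minimal levels, and they applied the result to two species. Related work treats monotone models (De Lara, Gajardo and Ramírez, 2009), uncertainty (Regnier and De Lara, 2015), and the computation of sustainable thresholds by dynamic programming (Gajardo and Hermosilla, 2021).

This leaves the motivating question unanswered for an ecosystem of many species. How far are the yields it can guarantee from those computed species by species? Are they even positive?

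Since May (1972), large ecosystems have been modelled with random interactions, of variance $\sigma^2/N$ for $N$ species. Without harvesting, and with unit growth rates and carrying capacities, all species coexist at equilibrium only when $\sigma$ is below about $1/\sqrt{2\log N}$ (Dougoud et al., 2018; Bizeul and Najim, 2021; Clenet, El Ferchichi and Najim, 2022). For fixed $\sigma$, the equilibrium with extinctions was described by Bunin (2017), and rigorously, in a stable regime, by Gueddari, Hachem and Najim (2024). These results concern an uncontrolled system. We know of no earlier determination of what harvesting can guarantee in it.

We determine this for every fixed $\sigma>0$ and every correlation $\rho$ between reciprocal interactions, with no stability assumption (Theorem 4). The condition of De Lara et al. always fails in this regime. Nevertheless, when intrinsic growth rates are positive, coordinated harvesting can keep all species above a biomass, and guarantee them a catch, that do not depend on $N$.

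To describe the answer, take unit growth rates and carrying capacities, centered interactions, and small enough minimal biomass levels. The threshold is then $\gamma$ times the monospecific MSY, where $0<\gamma<1$ and (Theorem 5)

$$
1-\gamma\sim\sigma\sqrt{2\log(1/\sigma)}\quad(\sigma\to0),
\qquad
\gamma\sim\begin{cases}c_\rho/\sigma&\text{if }\rho>-1,\\ 1/\pi&\text{if }\rho=-1,\end{cases}\quad(\sigma\to\infty).
$$

The constant $c_\rho$ is explicit. The case $\rho=-1$ is pure predation. In that case we also find the limit for unequal species, together with the cost of the minimal biomass levels (Theorem 6).

The proofs reduce viability to $N$ random convex constraints. For independent matrix entries, such problems are usually handled by the convex Gaussian min–max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015; see arXiv:2612.44434 for matrix variables). At $\rho=0$ our formula has the form that this theorem suggests. To treat correlated entries, we instead follow an optimization algorithm to the limit, as Bayati and Montanari (2012) did for the Lasso. An argument in the style of Kashin (1977) then turns constraints satisfied in mean square into constraints satisfied by every species.

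Section 2 presents the model, the threshold and its comparison with the MSY. Section 3 applies it to predator–prey webs. Section 4 discusses the limits of the results. Appendix A contains the tools on Gaussian matrices, and Appendix B the proofs of the main statements.

## 2 Viable yields of large ecosystems

We first recall the viability problem and attach a number to it, the margin. We then introduce large ecosystems, compute their margin, and compare the resulting yields with the MSY.

### 2.1 A brief recall on viable yields

The biomasses $x_i>0$ of $N$ species evolve under harvesting efforts $v_i$ according to

$$
x_i(t+1)=x_i(t)\big(1+g_i(x(t))-v_i(t)\big),\qquad i=1,\dots,N, \tag{1}
$$

where the growth rates $g_i$ are affine. Given minimal biomass levels $B_i\ge0$ and minimal catches $C_i>0$, we require

$$
x_i(t)\ge B_i,\qquad v_i(t)\,x_i(t)\ge C_i,\qquad i=1,\dots,N. \tag{2}
$$

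The *viability kernel* is the set of initial states from which some efforts ensure (2) for all $t\ge0$. De Lara et al. (2011) describe it when $g_i(B)\ge C_i/B_i$ for all $i$.

Define the *margin* of a state, and that of the ecosystem, by

$$
\lambda(x)=\min_i\Big(g_i(x)-\frac{C_i}{x_i}\Big),\qquad
\Lambda_N=\sup\{\lambda(x):x\ge B,\ x>0\}.
$$

The margin is the additional mortality that all species could bear at equilibrium while still providing their catches. The next statement is an instance of classical Lotka–Volterra time averaging (see Hofbauer, Hutson and Jansen, 1987).

**Proposition 1.** *Suppose that all $B_i>0$. If $\Lambda_N>0$, the viability kernel contains an equilibrium. If $\Lambda_N<0$, the kernel is empty, and any path that satisfies (2) for $t=0,\dots,\tau$ has*

$$
\tau\le\frac1{|\Lambda_N|}\max_i\log\frac{x_i(0)}{B_i}. \tag{3}
$$

The same proof works for growth factors $\exp(g_i-v_i)$ and in continuous time, so our results hold for those models too.

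The margin concerns the best initial state, but such a state can often be reached. Suppose that two states above $B$ have margin at least $\delta>0$ for some interim catches. By concavity, so does every state $x$ on the segment between them. From $x$, one can move to any state below $(1+\delta)x$ while providing these catches. The segment can thus be travelled in finite time.

As an example, take the Peruvian model and biomass levels of De Lara et al. The state with 15 Mt of anchovy and 0.2 Mt of hake sustains about 7.55 Mt and 0.134 Mt per year, whereas their EVY are 5.40 Mt and 0.057 Mt. By Proposition 1, no policy guarantees more than 7.55 Mt of anchovy.

### 2.2 Large ecosystem dynamical model

Species belong to finitely many groups, whose proportions have positive limits as $N\to\infty$. The following quantities depend only on the group $k(i)$ of species $i$: the intrinsic growth rate $r_i\in\mathbb R$, the self-limitation $d_i>0$, and the levels $B_i\ge0$ and $C_i>0$. The growth rates are

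$$
g_i(x)=r_i-d_ix_i-\frac\mu N\sum_jx_j+\sigma(Ax)_i,\qquad \mu\ge0,\quad\sigma>0. \tag{4}
$$

The matrix $A$ is *Gaussian elliptic* with correlation $\rho\in[-1,1]$. This means that the pairs $(A_{ij},A_{ji})$, $i<j$, and the diagonal entries are independent and centered Gaussian, with

$$
\mathbb EA_{ij}^2=\mathbb EA_{ji}^2=\frac1N,\qquad \mathbb EA_{ij}A_{ji}=\frac\rho N,\qquad \mathbb EA_{ii}^2=\frac{1+\rho}N .
$$

It is drawn once, and the manager knows it. We write *with high probability* (w.h.p.) for "with probability tending to one as $N\to\infty$".

**Proposition 2.** *For each $N$, let $x$ be a deterministic state with entries in a fixed compact subset of $(0,\infty)$. There is $c>0$ such that, w.h.p., $g_i(x)<0$ for at least $cN$ species.*

Hence targets fixed without regard to the interactions, such as the monospecific MSY biomasses, cannot be held even by closing the fishery. Taking $x=B>0$ shows that the condition of De Lara et al. fails for all catches.

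### 2.3 The margin of a large ecosystem

The limit is expressed through one species drawn at random. Let $\kappa$ be its group, distributed according to the limiting proportions. Then $r,d,B,C$ become random variables, functions of $\kappa$. We write

$$
\langle X,Y\rangle=\mathbb E[XY],\qquad \|X\|^2=\mathbb E X^2,\qquad DX=dX+\mu\,\mathbb EX,\qquad \rho'=\sqrt{1-\rho^2}.
$$

In the next definition, $X$ stands for the biomass $x_i$ and $Y$ for the interaction term $(Ax)_i$.

**Definition 3.** A pair $(X,Y)$ of square integrable variables, defined on any probability space that carries $\kappa$, is *admissible* if $q=\|X\|>0$ and

$$
Y=q\,\xi+\rho\,\frac{\langle\xi,X\rangle}{q}\,X+\langle\eta,X\rangle\,(\rho U+\rho'V). \tag{5}
$$

Here $\xi,\eta$ are standard Gaussian variables such that $\kappa,\xi,\eta$ are independent, and $U,V$ are any variables with $\langle U,X\rangle=0$ and $\|U\|^2+\|V\|^2\le1$.

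Admissibility is preserved when both variables are multiplied by a positive constant. For $\rho=0$, it reads $\|Y-q\xi\|\le|\langle\eta,X\rangle|$. For $\rho=-1$, it reads

$$
\langle X,Y\rangle=0,\qquad\|Y-q\xi\|^2\le\langle\xi,X\rangle^2+\langle\eta,X\rangle^2 .
$$

For $p,w\ge0$, let $\psi(p,w)=\inf\{wx+Cp/x:x\ge B,\ x>0\}$. When $B=0$, this is $2\sqrt{Cpw}$.

**Theorem 4.** *In the model (4), for all $\sigma>0$, $\rho\in[-1,1]$ and $\mu\ge0$, the margin $\Lambda_N$ converges in probability to a finite number $\Lambda$. It is given by*

$$
\Lambda=\max_{(X,Y)}\ \operatorname{ess\,inf}\Big(r-DX+\sigma Y-\frac CX\Big) \tag{6}
$$

*over admissible pairs with $X\ge B$ and $X>0$. It is also given by*

$$
\Lambda=\inf_{(P,Q)}\ \frac{\mathbb E\big[rP-\psi(P,\,DP+\sigma Q)\big]}{\mathbb EP} \tag{7}
$$

*over admissible pairs with $P\ge0$ and $DP+\sigma Q\ge0$. The number $\Lambda$ depends continuously on the levels $B$.*

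*Suppose moreover that all the levels $B$ are positive. If $\Lambda>0$, then w.h.p. an equilibrium satisfies (2). If $\Lambda<0$, then w.h.p. the viability kernel is empty, and (3) holds with $|\Lambda|/2$ in place of $|\Lambda_N|$.*

Above the threshold, failure from bounded initial biomasses thus occurs within a number of periods that does not depend on $N$. In (7), $P$ is the shadow price of the constraint on a species.

### 2.4 Viable yields and maximum sustainable yields

Take a single group, with $r>0$ and $\mu=0$. A species in isolation has $\mathrm{MSY}=r^2/(4d)$. Put $s=\sigma/d$ and

$$
\gamma_\rho(s)=\inf\bigg(\frac{\mathbb EP}{\mathbb E\sqrt{P(P+sQ)}}\bigg)^2, \tag{8}
$$

over admissible pairs with $P\ge0$ and $P+sQ\ge0$.

To describe strong interactions, let $\theta_\rho$ be the root in $[0,\pi]$ of

$$
f_\rho(\theta):=\pi\cos\theta-\rho(\sin\theta-\theta\cos\theta)=0 .
$$

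We have $f_\rho'(\theta)=-(\pi+\rho\theta)\sin\theta$, $f_\rho(0)=\pi$ and $f_\rho(\pi)=-\pi(1+\rho)$. So the root is unique and positive, and it equals $\pi$ only for $\rho=-1$. For $\rho>-1$, set

$$
c_\rho=\frac{1}{\pi\sqrt2\,\big(\mathbb E\sqrt{\xi_+\zeta_+}\big)^2},
$$

where $(\xi,\zeta)$ is a standard Gaussian pair with correlation $\cos\theta_\rho$, and $u_\pm=\max(\pm u,0)$. For instance, $c_0=4\sqrt2\,\pi/\Gamma(3/4)^4\approx7.9$.

**Theorem 5.** *Consider a single group with $r>0$ and $\mu=0$. If $C<\gamma_\rho(s)\,\mathrm{MSY}$, there is $B>0$, independent of $N$, such that w.h.p. an equilibrium satisfies (2). If $C>\gamma_\rho(s)\,\mathrm{MSY}$, then w.h.p. the viability kernel is empty for all positive minimal biomass levels. Moreover:*

1. *$\dfrac1{3(1+s)}\le\gamma_\rho(s)<1$ for all $s>0$ and all $\rho$;*
2. *$1-\gamma_\rho(s)\sim s\sqrt{2\log(1/s)}$ as $s\to0$, for all $\rho$;*
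3. *$\gamma_\rho(s)\sim c_\rho/s$ as $s\to\infty$, if $\rho>-1$;*
4. *$\gamma_{-1}(s)\to1/\pi$ as $s\to\infty$, and hence $\inf_{s>0}\gamma_{-1}(s)>0$.*

The monospecific MSY is therefore never viable for all species together. Item 2 measures the value of coordination. At the monospecific MSY biomasses, the least favoured species suffers a relative loss of production of about $s\sqrt{2\log N}$. Choosing the biomasses jointly replaces $N$ by $1/s$ in this expression.

## 3 Application to predator–prey webs

When $\rho=-1$, the matrix $A$ is antisymmetric. In each pair of species one eats the other, and the gain of the predator equals the loss of the prey in the chosen units. We allow several groups again, including groups with $r\le0$, which cannot live without prey. Bars denote averages over species, such as $\bar r=\mathbb Er$.

**Theorem 6.** *Let $\rho=-1$. Fix $r,d,\mu,C$, and take minimal biomass levels $B=b/\sigma$, where $b\ge0$ depends on the group. Then*

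$$
\lim_{\sigma\to\infty}\Lambda=\bar r-\min_{m>0}\Big\{(\pi\bar d+\mu)\,m+\mathbb E\max\Big(\frac Cm,\ \sqrt\pi\,b\,\xi\Big)\Big\}, \tag{9}
$$

*where $\xi$ is standard Gaussian and independent of $\kappa$. For $b=0$, the limit is $\bar r-2\sqrt{(\pi\bar d+\mu)\bar C}$.*

Suppose that $\bar r>0$. By Theorems 4 and 6, if

$$
\bar C<\frac{\bar r^{\,2}}{4(\pi\bar d+\mu)}, \tag{10}
$$

then for every large enough $\sigma$ the catches can be guaranteed w.h.p., with small positive biomass levels. Under the reverse strict inequality, they cannot. We draw three consequences.

First, only the total catch matters in this limit. It can be shared among the groups in any fixed positive proportions. The web behaves like one logistic stock whose self-limitation has been multiplied by $\pi$.

Second, the cap is at most $1/\pi$ times the sum of the monospecific MSYs, since $\bar r^{\,2}/\bar d\le\mathbb E[r_+^2/d]$. Equality holds for one group with $\mu=0$. The proof explains the constant. In the limit, half of the species are rare and the others have half-normal biomasses, so that the mean square biomass is $\pi$ times the squared mean.

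Third, minimal biomass levels use up part of the cap. The expectation in (9) is at least $\bar b/\sqrt2$, so the limiting margin can be positive only if $\sigma\bar B<\sqrt2\,\bar r$.

## 4 Conclusion

We have determined the yields that a large Gaussian Lotka–Volterra ecosystem can guarantee. Selective harvesting can maintain all species at interaction strengths where no unharvested equilibrium does. It cannot give identical species their monospecific MSY, and we have quantified the shortfall.

The results have limits. Interactions are dense, Gaussian and known. Each species has its own effort, with no upper bound, and in Theorem 6 the rare species bear efforts of order $\sigma$. The limit $N\to\infty$ is taken before any limit in $\sigma$. We decide whether the viability kernel is empty, except in the critical case $\Lambda=0$, but we do not describe the kernel itself. Finally, we expect that $\gamma_{-1}(s)\ge1/\pi$ for every $s$, but we have proved only the limit and a positive uniform bound.

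## Appendix A. Convex constraints with a Gaussian elliptic matrix

On $\mathbb R^N$ we use $\langle u,v\rangle=N^{-1}\sum u_iv_i$, the associated norm $\|u\|$, the norm $\|u\|_1=N^{-1}\sum|u_i|$, and the usual norm $\|u\|_\infty$.

Choose $\alpha,\beta$ with $\alpha^2+\beta^2=1$, $2\alpha\beta=\rho$ and $\alpha^2-\beta^2=\rho'$. We may write $A=\alpha W+\beta W^{\mathsf T}$, where $W$ has independent $\mathcal N(0,1/N)$ entries. The operator norm of $W$ tends to $2$ in probability, so $\|W\|,\|A\|\le3$ w.h.p. We put $Dx=dx+\mu\langle x,\mathbf 1\rangle\mathbf 1$ and $T=\sigma A-D$, so that $g(x)=r+Tx$.

### A.1 Limit models

A *limit model* consists of:

- a probability space that carries $\kappa$, with $\mathcal H=L^2$ separable;
- two linear isometries $G,H:\mathcal H\to\mathcal H$, whose ranges are orthogonal and lie in a space of centered, jointly Gaussian variables independent of $\kappa$.

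We then set

$$
\mathcal W=G+H^*,\qquad\mathcal A=\alpha\mathcal W+\beta\mathcal W^*,\qquad\mathcal T=\sigma\mathcal A-D .
$$

**Lemma 7.** *In every limit model, $(X,\mathcal AX)$ is admissible for all $X\neq0$. Conversely, every admissible pair has, jointly with $\kappa$, the law of a pair $(X,\mathcal AX)$ in some limit model. Both statements hold with $-\mathcal A^*$ in place of $\mathcal A$.*

*Proof.* Put $J_1=\alpha G+\beta H$, $J_2=\alpha H-\beta G$ and $J(U,V)=J_1U+J_2V$. Choosing $(G,H)$ is the same as choosing an isometry $J$ from $\mathcal H\oplus\mathcal H$ into a centered Gaussian space independent of $\kappa$. Since $\rho J_1+\rho'J_2=\beta G+\alpha H$, we have

$$
\mathcal A=J_1+\rho J_1^*+\rho'J_2^* .
$$

Given $X$ of norm $q>0$, write

$$
J^*X=a_1(X/q,0)+a_2(U,V), \tag{11}
$$

where $(U,V)$ is a unit vector orthogonal to $(X/q,0)$. Then $\xi=J(X/q,0)$ and $\eta=J(U,V)$ are independent standard Gaussian variables, with $a_1=\langle\xi,X\rangle$ and $a_2=\langle\eta,X\rangle$. This gives (5) for $Y=\mathcal AX$.

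Conversely, start from (5). Adjoin an independent standard Gaussian sequence $\omega_1,\omega_2,\dots$, and keep the $\sigma$-field generated by all the variables involved. Add to $(U,V)$ a multiple of $(\rho'\omega_1,-\rho\omega_1)$ that makes it a unit vector. This changes neither $\rho U+\rho'V$ nor $\langle U,X\rangle$. Choose a unitary map $J$ onto the closed span of $\xi,\eta,\omega_1,\omega_2,\dots$ that sends $(X/q,0)$ to $\xi$ and $(U,V)$ to $\eta$. Since $X$ is orthogonal to the $\omega_j$, (11) holds, and so $\mathcal AX=Y$.

Finally, replacing $(G,H)$ by $(-H,-G)$ replaces $\mathcal A$ by $-\mathcal A^*$. $\square$

A *computation* is a fixed finite list of instructions. Each produces a vector in one of three ways:

- by applying coordinatewise a Lipschitz function, which may depend on the group, to earlier vectors (possibly none);
- by multiplying an earlier vector by a continuous function of inner products of earlier vectors;
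- by multiplying an earlier vector by $W$ or $W^{\mathsf T}$.

A computation can also be run in a limit model, with $\mathcal W$ and $\mathcal W^*$. The next lemma restates the known principle of state evolution (Bolthausen, 2014; Bayati and Montanari, 2011; Yang, 2020). We include the proof for the form that we need.

**Lemma 8.** *Suppose that a computation produces $u^1,\dots,u^m$ in $\mathbb R^N$ and $U^1,\dots,U^m$ in a limit model. Then the empirical law of $(k(i),u^1_i,\dots,u^m_i)$ converges in probability, in quadratic Wasserstein distance, to the law of $(\kappa,U^1,\dots,U^m)$.*

*Proof.* We first modify the computation without changing its results in $\mathcal H$. Replace each scalar factor by its value in $\mathcal H$. If $\mathcal W$ is applied to a linear combination $\sum c_aU_a$ of variables to which it was already applied, replace the instruction by $\sum c_aWu_a$. Do likewise for $\mathcal W^*$. Suppose that the lemma holds for the modified computation. Since $\|W\|\le3$ w.h.p., an induction shows that the vectors of the two computations differ by $o(1)$ in norm. So it suffices to treat the modified one.

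We argue by induction on the instructions. Lipschitz maps preserve the convergence. By symmetry, it remains to treat a product $Wu$.

Let $u_a$ and $v_b$ be the vectors already multiplied by $W$ and by $W^{\mathsf T}$. Each of the limiting families $(U_a)$ and $(V_b)$ is linearly independent. Write $u=\sum c_au_a+u^\perp$, with $u^\perp$ orthogonal to the $u_a$, and decompose its limit $U$ in the same way. The coefficients converge.

Let $\Pi$ be the projection on the span of the $v_b$. The earlier products impose linear conditions on $W$. These leave its block between the orthogonal complements of the $u_a$ and of the $v_b$ with its original Gaussian law. Hence, conditionally on the past,

$$
Wu^\perp\overset{\rm law}{=}\Pi Wu^\perp+\|u^\perp\|\,(\omega-\Pi\omega),
$$

where $\omega$ is a new standard Gaussian vector. We have $\|\Pi\omega\|\to0$ in probability, because $\Pi$ has bounded rank. The coefficients of $\Pi Wu^\perp$ on the $v_b$ are determined by the inner products $\langle v_b,v_{b'}\rangle$ and $\langle u^\perp,W^{\mathsf T}v_b\rangle$, which converge. By the law of large numbers, $Wu^\perp$ converges, jointly with the earlier vectors, to the sum of two terms. The first is the projection of $\mathcal WU^\perp$ on the span of the $V_b$. The second is an independent $\mathcal N(0,\|U^\perp\|^2)$ variable.

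It remains to see that $\mathcal WU^\perp=H^*U^\perp+GU^\perp$ has this form. As part of the induction, all earlier variables are measurable for $\mathcal F=\sigma(\kappa,(GU_a),(HV_b))$. The variable $GU^\perp$ is $\mathcal N(0,\|U^\perp\|^2)$ and independent of $\mathcal F$. If $V$ is orthogonal to all the $V_b$, then $HV$ is centered and independent of $\mathcal F$, so $\langle H^*U^\perp,V\rangle=0$. Thus $H^*U^\perp$ lies in the span of the $V_b$, and it is the required projection. This also propagates the measurability statement. $\square$

Let $S_k\subset\mathbb R^2$ be nonempty closed convex sets, one per group, and let $c\ge0$. Define

$$
F_N(x)=\frac1N\sum_i\operatorname{dist}^2\big((x_i,(Tx)_i),S_{k(i)}\big)+(c-\langle x,\mathbf 1\rangle)_+^2,
$$

$$
F(X)=\mathbb E\operatorname{dist}^2\big((X,\mathcal TX),S_\kappa\big)+(c-\mathbb EX)_+^2 .
$$

**Lemma 9.** *For every $R>0$ and every limit model, $\min_{\|x\|\le R}F_N$ converges in probability to $\min_{\|X\|\le R}F$.*

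*Proof.* The second minimum is attained, by convexity, continuity and weak compactness. When $\|W\|\le3$, both functions are convex, and their gradients are bounded at $0$ and $L$-Lipschitz, uniformly in $N$.

Fix $\varepsilon>0$ and put $h=\varepsilon/(L+\varepsilon)^2$. Consider the map $x\mapsto x-h(\nabla F_N(x)+\varepsilon x)$, followed by projection on the ball. It is a contraction of ratio at most $(1-\varepsilon^2/(L+\varepsilon)^2)^{1/2}$. Its fixed point minimizes $F_N+\varepsilon\|\cdot\|^2/2$ on the ball. The same holds for $F$.

Starting from $0$, a number of iterations independent of $N$ therefore comes within $\varepsilon R^2$ of the minimum, in both problems. These iterations form a computation, because the projections on the $S_k$ are Lipschitz. By Lemma 8, the value reached for $F_N$ converges to the value reached for $F$. Let $\varepsilon\to0$. $\square$

### A.2 From mean square to every species

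The next lemma adapts Kashin's comparison of norms and its dual form (Kashin, 1977; Lyubarskii and Vershynin, 2010).

**Lemma 10.** *There are constants $c_0,L>0$ such that, w.h.p.:*

1. *$\|u\|_1+\|(Au)_-\|_1\ge c_0\|u\|$ for all $u\in\mathbb R^N$;*
2. *for every $w\in\mathbb R^N$, there is $u\ge0$ with $\|Tu-w\|_\infty\le L\|w\|$.*

*Proof.* Let $\delta\le1/20$ and $\ell=\lfloor\delta N\rfloor$. Fix a unit vector $u$ with at most $\ell$ nonzero coordinates. Outside its support, the $(Au)_i$ are independent standard Gaussian variables. Each is below $-1$ with probability more than $0.158$. By Hoeffding's inequality, $\|(Au)_-\|_1\ge1/10$ except with probability $e^{-N/200}$.

These sparse unit vectors have a $1/100$-net of size at most $\binom N\ell201^\ell$. This is at most $e^{N/400}$ if $\delta$ is a small enough constant. Using $\|A\|\le3$, we obtain w.h.p. that $\|(Au)_-\|_1\ge\|u\|/15$ for all $u$ with at most $\ell$ nonzero coordinates.

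For a general unit vector $u$, remove the $\ell$ coordinates of largest modulus. The remainder $u'$ satisfies $\|u'\|_\infty\le\|u\|_1/\delta$, hence $\|u'\|\le\|u\|_1/\sqrt\delta$. Therefore

$$
\|(Au)_-\|_1\ge\frac{1-\|u'\|}{15}-3\|u'\|\ge\frac1{15}-\frac{4\|u\|_1}{\sqrt\delta}.
$$

This gives item 1 with $c_0=\sqrt\delta/60$.

The matrix $A^{\mathsf T}$ has the law of $A$, so w.h.p. $\|p\|_1+\|A^{\mathsf T}p\|_1\ge c_0\|p\|$ for all $p$. The left side is the support function of the compact convex set $[-1,1]^N+A[-1,1]^N$. This set thus contains the ball of radius $c_0$. So for every $w$, there is $u$ with

$$
\|u\|_\infty\le\|w\|/c_0,\qquad\|Au-w\|_\infty\le\|w\|/c_0. \tag{12}
$$

By Lemma 8, the empirical law of $A\mathbf 1$ converges in quadratic Wasserstein distance. Hence, for a large constant $t$, the difference $w$ between $A\mathbf 1$ and its truncation to $[-t,t]$ has norm at most $c_0/2$ w.h.p. Apply (12) to this $w$ and put $z_0=2(\mathbf 1-u)$. Then $1\le z_0\le3$ and $\|Az_0\|_\infty\le2t+1$.

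For a general $w$, add $(\|w\|/c_0)z_0$ to the vector given by (12). The result is nonnegative, and it satisfies (12) up to constant factors. Item 2 follows by applying this to $w/\sigma$, since $D$ is bounded for $\|\cdot\|_\infty$. $\square$

### A.3 Almost nonnegative pairs

Truncated Gaussian profiles are known from the statistical physics of random games and of antisymmetric replicator equations (Berg and Engel, 1998; Chawanya and Tokita, 2002). The next lemma shows that they are forced here.

**Lemma 11.** *Let $(X,Y)$ be admissible, and put $n^2=\langle\xi,X\rangle^2+\langle\eta,X\rangle^2$ with $n\ge0$. Then*

$$
\|Y-q\xi\|\le n. \tag{13}
$$

*Suppose moreover that $X\ge0$, $q=1$ and $\|Y_-\|\le\varepsilon\le1$. Then there is a standard Gaussian linear combination $\zeta$ of $\xi$ and $\eta$, with $\langle\xi,\zeta\rangle=\cos\theta$ and $\theta\in[0,\pi]$, such that*

$$
\|X-\sqrt2\,\zeta_+\|+\|Y-\xi_+\|+|f_\rho(\theta)|=O(\sqrt\varepsilon),
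$$

*with an absolute constant.*

*Proof.* Put $a_1=\langle\xi,X\rangle$, $a_2=\langle\eta,X\rangle$, $U'=a_1X/q+a_2U$ and $V'=a_2V$. Then $Y-q\xi=\rho U'+\rho'V'$. With $Z=\rho'U'-\rho V'$, we get

$$
\|Y-q\xi\|^2+\|Z\|^2=\|U'\|^2+\|V'\|^2\le n^2, \tag{14}
$$

which proves (13).

Under the further assumptions, choose $\zeta$ with $a_1\xi+a_2\eta=n\zeta$. Since $n=\langle X,\zeta\rangle\le\langle X,\zeta_+\rangle$, we have

$$
\|X-\sqrt2\,\zeta_+\|^2\le2-2\sqrt2\,n .
$$

Pointwise, $(Y_+-\xi)^2\ge\xi_-^2+(Y_+-\xi_+)^2$, and so

$$
\tfrac12+\|Y_+-\xi_+\|^2\le(\|Y-\xi\|+\varepsilon)^2 .
$$

Together with (14), these inequalities give $1/\sqrt2-\varepsilon\le\|Y-\xi\|\le n\le1/\sqrt2$. They then show that $\|X-\sqrt2\zeta_+\|$, $\|Y-\xi_+\|$ and $\|Z\|$ are $O(\sqrt\varepsilon)$.

Finally, $U'=\rho(Y-\xi)+\rho'Z$, so

$$
n\cos\theta=a_1=\langle U',X\rangle=\sqrt2\,\rho\,\mathbb E[\xi_-\zeta_+]+O(\sqrt\varepsilon).
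$$

Integration in polar coordinates gives $\mathbb E[\xi_-\zeta_+]=(\sin\theta-\theta\cos\theta)/(2\pi)$. Hence $f_\rho(\theta)=O(\sqrt\varepsilon)$. $\square$

**Corollary 12.** *In a limit model, $X\ge0$ and $\mathcal TX\ge0$ imply $X=0$.*

*Proof.* Otherwise, normalize $\|X\|=1$. The variable $Y=\mathcal AX$ satisfies $\sigma Y\ge dX\ge0$. Lemma 11 with $\varepsilon=0$ gives $X=\sqrt2\zeta_+$, $Y=\xi_+$ and $\theta=\theta_\rho>0$. So $X>0=Y$ with positive probability, which contradicts $\sigma Y\ge dX$. $\square$

## Appendix B. Proofs of the main statements

### B.1 Proofs of Propositions 1 and 2

If $x\ge B$ and $\lambda(x)\ge0$, the efforts $v_i=g_i(x)$ hold the state at $x$ and satisfy (2).

Now let a path satisfy (2) up to time $\tau\ge1$. Since $\log(1+y)\le y$,

$$
\log\frac{x_i(t+1)}{x_i(t)}\le g_i(x(t))-\frac{C_i}{x_i(t)}\qquad(t<\tau).
$$

The right side is concave in $x(t)$. So the average $\hat x\ge B$ of $x(0),\dots,x(\tau-1)$ satisfies

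$$
\Lambda_N\ge\lambda(\hat x)\ge-\frac1\tau\max_i\log\frac{x_i(0)}{B_i}.
$$

This proves Proposition 1.

For a deterministic $x$, the vector $Ax$ is centered Gaussian with covariance $\|x\|^2I+\rho\,xx^{\mathsf T}/N$. It therefore has the law of

$$
\|x\|\,\omega+\big(\sqrt{1+\rho}-1\big)\frac{\langle\omega,x\rangle}{\|x\|}\,x,
$$

where $\omega$ is a standard Gaussian vector. The second term tends to $0$ in probability, uniformly in the coordinates. The other terms of $g_i(x)$ are bounded, and $\|x\|$ is bounded below. So there is a constant $t$ such that, w.h.p., $g_i(x)<0$ whenever $\omega_i<-t$. The law of large numbers gives Proposition 2. $\square$

### B.2 Proof of Theorem 4

Fix a limit model. For $\lambda\in\mathbb R$, let $F_N^\lambda$ and $F^\lambda$ be the functions of Lemma 9 with $c=0$ and

$$
S_k=\{(x,y):x\ge B_k,\ x>0,\ r_k+y-C_k/x\ge\lambda\},
$$

where $r_k,B_k,C_k$ are the values in group $k$. These sets are convex, and they are closed because $C_k>0$.

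*Step 1. If $\inf_{\mathcal H}F^\lambda=0$, then for each $\delta>0$ we have $\Lambda_N\ge\lambda-\delta$ w.h.p.*

Let $\varepsilon>0$. By Lemma 9 with a large enough radius, w.h.p. there is $x$ with $F_N^\lambda(x)\le\varepsilon^2$. Let $(x_i',y_i')$ be the projection of $(x_i,(Tx)_i)$ on $S_{k(i)}$. Then $w=y'-Tx'$ has norm at most $(1+\|T\|)\varepsilon$.

Take $u\ge0$ from Lemma 10, item 2. The state $x'+u$ is positive and above $B$, and for every $i$,

$$
g_i(x'+u)-\frac{C_i}{x_i'+u_i}\ge r_i+y_i'-L\|w\|-\frac{C_i}{x_i'}\ge\lambda-L(1+\|T\|)\varepsilon .
$$

The constant $L$ does not depend on $\varepsilon$, and $\|T\|$ is bounded w.h.p. This proves the claim.

*Step 2. For each $\lambda_0$, there is $R$ such that, w.h.p., every $x>0$ with $\lambda(x)\ge\lambda_0$ has $\|x\|\le R$.*

Let $K=\max_k|r_k-\lambda_0|$ and $u=x/\|x\|$. Then

$$
\sigma Au\ge Tu\ge-K/\|x\| .
$$

If $\|x\|\ge2K/(\sigma c_0)$, item 1 of Lemma 10 gives $\langle u,\mathbf 1\rangle\ge c_0/2$. Consider the functions of Lemma 9 with $S_k=[0,\infty)^2$ and $c=c_0/2$. For these, $F_N(u)\le K^2/\|x\|^2$. By Corollary 12, the minimum of $F$ on the unit ball is positive. By Lemma 9, that of $F_N$ is bounded away from $0$ w.h.p. This bounds $\|x\|$.

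*Step 3. Convergence and formula (6).*

Apply item 2 of Lemma 10 to $w=-T\mathbf 1$, and put $z=\mathbf 1+u$. Then $z\ge1$, and $\|Tz\|_\infty$ is bounded w.h.p. The state $(1+\max B)z$ shows that $\Lambda_N$ is bounded below w.h.p. It is bounded above w.h.p. by Step 2, since $\lambda(x)\le\max r+\|T\|\,\|x\|$.

Let $\Lambda$ be the supremum of the $\lambda$ for which $F^\lambda$ has a zero. Suppose that $\mathbb P(\Lambda_N>\lambda)$ does not tend to $0$, and let $R$ be given by Step 2 for some $\lambda_0\le\lambda$. Then $F_N^\lambda$ has a zero in the ball of radius $R$, with a probability that does not tend to $0$. By Lemma 9, $F^\lambda$ has a zero in that ball, so $\lambda\le\Lambda$. Together with Step 1, this shows that $\Lambda$ is finite and that $\Lambda_N\to\Lambda$ in probability. In particular, $\Lambda$ does not depend on the limit model.

For $\Lambda-1\le\lambda<\Lambda$, the zeros just found lie in a fixed ball, and $F^\Lambda\le(\Lambda-\lambda)^2$ at these points. So $F^\Lambda$ has a zero as well. Hence, in every limit model,

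$$
\Lambda=\max_{X\ge B,\ X>0}\operatorname{ess\,inf}\,(r+\mathcal TX-C/X). \tag{15}
$$

By Lemma 7, this is (6).

Adding $\varepsilon z$ to a state raises every biomass by at least $\varepsilon$, and lowers the margin by at most $\varepsilon\|Tz\|_\infty$. So $\Lambda$ is a Lipschitz function of $B$.

*Step 4. Formula (7).*

For a nonzero $P\ge0$ in $\mathcal H$, put $Q=-\mathcal A^*P$ and $w=-\mathcal T^*P=DP+\sigma Q$. If $w\ge0$, a maximizer $X$ in (15) gives

$$
\Lambda\,\mathbb EP\le\mathbb E[rP-wX-CP/X]\le\mathbb E[rP-\psi(P,w)] .
$$

This holds in every limit model. By Lemma 7, $\Lambda$ is at most the infimum in (7).

Conversely, let $\lambda>\Lambda$, and consider the nonempty convex set

$$
\mathcal E=\{Z\in\mathcal H:\ Z\le r+\mathcal TX-C/X\text{ for some }X\in\mathcal H\text{ with }X\ge B,\ X>0\}.
$$

For such $Z$ and $X$, we have $F^\lambda(X)\le\|\lambda-Z\|^2$. By Step 1, the constant $\lambda$ is therefore not in the closure of $\mathcal E$. So there is $P\neq0$ with

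$$
\sup_{Z\in\mathcal E}\langle P,Z\rangle<\lambda\,\mathbb EP .
$$

Since $\mathcal E$ is closed downwards, $P\ge0$. For every large integer $j$, the supremum is at least $\mathbb E[rP-wX-CP/X]$ for all $X$ with values in $[B+1/j,\,j]$. As it is finite, $w\ge0$. Minimizing $wX+CP/X$ pointwise and letting $j\to\infty$, we get by dominated convergence

$$
\mathbb E[rP-\psi(P,w)]\le\lambda\,\mathbb EP .
$$

The pair $(P,Q)$ is admissible by Lemma 7, so (7) follows.

The last assertions of the theorem follow from Proposition 1. $\square$

### B.3 Proof of Theorem 6

Put

$$
\Phi(q)=(\bar d+\mu/\pi)\,q+\mathbb E\max(C/q,\ b\xi_+).
$$

With $q=\sqrt\pi\,m$, the right side of (9) equals $\bar r-\sqrt\pi\min_{q>0}\Phi(q)$. Recall that the two members of an admissible pair are orthogonal when $\rho=-1$. Also, if $\zeta$ is standard Gaussian and independent of $\kappa$, then $X_0=\sqrt2\zeta_+$ satisfies

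$$
\mathbb EX_0=\frac1{\sqrt\pi},\qquad\mathbb E[rX_0]=\frac{\bar r}{\sqrt\pi},\qquad\langle X_0,DX_0\rangle=\bar d+\frac\mu\pi. \tag{16}
$$

*Lower bound.* Fix $q>0$. For $p,w\ge0$, we claim that

$$
\psi(p,w)\le qpw+\max(C/q,\ Bw). \tag{17}
$$

This is clear if $p=B=0$. Otherwise, test the infimum at $x=\max(qp,B)$. If $qp\ge B$, the value is $qpw+C/q$. If $t=qp/B<1$, it is $qpw+(1-t)Bw+tC/q$. This proves (17).

Take any pair in (7), scaled so that $\|P\|=1$, and put $w=DP+\sigma Q\ge0$. Then $\|Q_-\|=O(1/\sigma)$. By Lemma 11, both $\|P-\sqrt2\zeta_+\|$ and $\|w/\sigma-\xi_+\|$ tend to $0$, uniformly over these pairs. Moreover, $\mathbb E[Pw]=\langle P,DP\rangle$. By (16) and (17),

$$
\mathbb E\psi(P,w)\le\Phi(q)+o(1).
$$

Formula (7) now gives $\liminf\Lambda\ge\bar r-\sqrt\pi\,\Phi(q)$, for every $q>0$.

*Upper bound.* Take a maximizer $(X,Y)$ in (6). Put $q=\|X\|$ and

$$
v=r-\Lambda-DX+\sigma Y\ \ge\ C/X .
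$$

Since $\langle X,Y\rangle=0$ and $X\ge b/\sigma$,

$$
\mathbb E[(r-\Lambda)X]-\langle X,DX\rangle=\mathbb E[Xv]\ge\mathbb E\max(C,\ bv/\sigma). \tag{18}
$$

The right side is positive, so $\Lambda\le\max r$. With the lower bound, this gives $|r-\Lambda|\le K$ for a constant $K$ and all large $\sigma$. Then (18) implies $\bar C+(\min d)\,q^2\le Kq$. So $q$ stays in a compact subset of $(0,\infty)$.

We also have $Y\ge-K/\sigma$. Lemma 11, applied to $(X/q,Y/q)$, shows that $\|X-\sqrt2q\zeta_+\|$ and $\|v/\sigma-q\xi_+\|$ tend to $0$. Dividing (18) by $q$ and using (16), we obtain

$$
\frac{\bar r-\Lambda}{\sqrt\pi}\ge\Phi(q)-o(1)\ge\min\Phi-o(1). \qquad\square
$$

### B.4 Proof of Theorem 5

Write $\gamma=\gamma_\rho(s)$. For $B=0$, formula (7) reads

$$
\Lambda=r-2\sqrt{dC/\gamma}. \tag{19}
$$

This has the sign of $\gamma\,\mathrm{MSY}-C$. The two statements on viability follow from Theorem 4 and Proposition 1. The first uses the continuity of $\Lambda$ in $B$. The second uses that raising the biomass levels can only lower $\Lambda_N$.

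To estimate $\gamma$, we may take $d=C=1$, $r=2$ and $B=0$. Then (6) and (19) give

$$
\Delta:=\frac2{\sqrt\gamma}-2=\min_{(X,Y)}\operatorname{ess\,sup}\Big(\frac{(X-1)^2}X-sY\Big), \tag{20}
$$

over admissible pairs with $X>0$.

We shall use the following test pairs. For $0<a<1$ and $t\ge0$, put $Z_t=(-\xi-t)_+$ and

$$
X=1+a\operatorname{sign}\eta,\qquad q=\sqrt{1+a^2},\qquad Y=q\,(\xi+Z_t-\mathbb EZ_t).
$$

Then $Y\ge-q(t+\mathbb EZ_t)$, $\langle\xi,X\rangle=0$ and $\langle\eta,X\rangle=a\sqrt{2/\pi}$. The variable $Y-q\xi$ is orthogonal to $X$. Taking $(U,V)=(\rho,\rho')\,(Y-q\xi)/\langle\eta,X\rangle$ shows that the pair is admissible whenever

$$
q\,\|Z_t\|\le a\sqrt{2/\pi}. \tag{21}
$$

We also recall that $\|Z_t\|^2\sim\sqrt{2/\pi}\;t^{-3}e^{-t^2/2}$ as $t\to\infty$.

*Item 1.* Take $a=1/2$ and $t=1$. Since $\|Z_1\|<0.28$, condition (21) holds. Moreover, $1/2\le X\le3/2$ and $Y\ge-3/2$. Using the pair $(cX,cY)$ in (20), we get

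$$
\frac2{\sqrt\gamma}\le\min_{c>0}\Big(\frac32(1+s)c+\frac2c\Big)=2\sqrt{3(1+s)} .
$$

If $\gamma\ge1$, a minimizer in (20) has $X>0$ and $Y\ge0$. Lemma 11 with $\varepsilon=0$ then makes $X$ vanish with probability $1/2$, a contradiction.

*Item 2.* Let $s\to0$ and $t=\sqrt{2\log(1/s)}$. With $a=\sqrt s$, condition (21) holds for small $s$. This gives $\Delta\le(1+o(1))\,st$.

Conversely, take a minimizer in (20), and put $t'=\Delta/s$. For small $s$, we have $0<t'\le2t$. Multiply the inequality $(X-1)^2/X\le s(t'+Y)$ by $X$ and take expectations. Since $\|Y\|\le2q$ by (13), we get

$$
(q-1)^2\le\|X-1\|^2\le st'q+2sq^2 .
$$

Thus $q\to1$ and $\|X-1\|^2=O(st)$. We also have $Y\ge-t'$. By (13) and Bessel's inequality,

$$
q\,\|Z_{t'/q}\|\le\|Y-q\xi\|\le n\le\|X-1\| .
$$

So $\|Z_{t'/q}\|^2=O(st)$, which forces $t'\ge(1-o(1))\,t$. Hence $\Delta\sim st$, and

$$
1-\gamma=1-(1+\Delta/2)^{-2}\sim st .
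$$

*Item 3.* Scale the pairs in (8) so that $\|P\|=1$. Such pairs exist because $\Lambda$ is finite, and they satisfy $\|Q_-\|\le1/s$. Apply Lemma 11 as $s\to\infty$. Uniformly over these pairs, $\|P-\sqrt2\zeta_+\|\to0$, $\|Q-\xi_+\|\to0$ and $\theta\to\theta_\rho$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we obtain, again uniformly,

$$
\mathbb EP\to\frac1{\sqrt\pi},\qquad\mathbb E\sqrt{P(Q+P/s)}\to2^{1/4}\,\mathbb E\sqrt{\xi_+\zeta_+},
$$

where the last expectation is taken at correlation $\cos\theta_\rho$. It is positive because $\theta_\rho<\pi$. Therefore $s\gamma\to c_\rho$.

*Item 4.* Theorem 6, with one group and $\mu=b=0$, gives $\Lambda\to r-2\sqrt{\pi dC}$. By (19), $\gamma\to1/\pi$. The uniform lower bound follows from this limit and item 1. $\square$
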